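# Short Proofs of the Consistency and Zeno Limit Theorems for a Hybrid Model of Self-Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Burden and Koditschek combined plastic impact, persistent contact, friction and massless limbs in one hybrid dynamical system. Their main result says that this system is deterministic and non-blocking, and they complete it with a limit theorem for Zeno executions. We give short, self-contained proofs of both.

The first theorem assumes, as theirs does, analytic and forward complete dynamics, independent constraints and uniquely solvable complementarity problems. It also uses part of a formula for the guards that they state without proof. We derive that part when the inertia tensor is nondegenerate and the forces do not depend on the contact mode, and we show that it cannot be omitted in general.

The limit theorem keeps their additional hypotheses of a nondegenerate, complete kinetic metric and forces of at most linear growth. Our proof selects a cluster point of least speed and shows that the execution is trapped near it. It estimates no contact force or impulse.

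## 1 Introduction

A model of a robot that makes and breaks contact should predict exactly one motion from each initial state. If infinitely many impacts occur in finite time, it should also say where they leave the robot. Johnson, Burden and Koditschek (2016), cited below as JBK, give both guarantees for their *self-manipulation hybrid system*. Their arguments involve block matrix inversions, closures of guard sets, and a summation of all the contact forces and impulses along a Zeno execution.

Most of this work can be avoided. Each transition projects the velocity orthogonally, in the kinetic metric, onto the velocities allowed by the new contacts. Such a projection shortens every vector that it moves, and it never increases the distance to a vector that it fixes. These two facts control an accumulation of impacts, whatever rule selects the contacts.

Section 2 states the model and proves one identity about contact forces. Section 3 proves the theorems. Section 4 uses two examples to examine their hypotheses, and Section 5 concludes.

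### 1.1 Contributions of the Paper

**Consistency.** Theorem 1 proves that the guards are disjoint, that the system is deterministic and non-blocking, and that the motion does not depend on the initial mode (JBK, Thms. 5–7 and 9). It holds under Assumptions 1–5, all taken from JBK, and allows massless limbs, friction and the pseudo-impulse.

Assumption 5 is part of a formula that JBK state within their definition of the system and use to prove non-blocking. Lemma 2 derives it for nondegenerate inertia and mode-independent forces. The derivation needs a single inner product (Lemma 1) in place of the Schur complement calculations of JBK (Thms. 1 and 2, App. B).

**Zeno limits.** Theorem 3 and Corollary 1 are JBK's Theorem 10 and Corollary 1, with the same hypotheses of a nondegenerate, complete metric and linearly bounded forces. This is the largest simplification. Three short steps replace the momentum balance, the bounds on reactions, the supporting Appendix E, and the separate energy argument for the corollary.

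The new proof also closes a gap. The original requires all contact impulses to have one sign, whereas the pseudo-impulse is designed to retain contacts whose impulse has the opposite sign (JBK, Sec. 2.7.2).

**Simultaneous transitions.** The remaining consistency property says that, without massless limbs, at most two transitions occur at any instant (JBK, Thm. 8). As stated, this can fail at the initial instant (Section 4.2). Theorem 2 proves it at all later times, and at the initial time if no closed contact is separating.

### 1.2 Relation to Prior Literature

#### 1.2.1 Hybrid Systems and Complementarity

The notions of determinism and non-blocking, and the scheme of flowing until a transition is forced, come from Lygeros et al. (2003). Selecting modes by the first nonzero derivative appears in van der Schaft and Schumacher (1998). JBK trace the test of a contact $k$ in the enlarged mode $J\cup\{k\}$ to Ingleton (1966). The identities in Lemma 1 are JBK's. Our proofs of Theorems 1 and 2 keep their basic ideas, but need no computation of the closure of a guard.

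#### 1.2.2 Impact Mechanics

The view of plastic impact as a projection is classical (Moreau 1985). Ballard (2000) proved well-posedness for analytic systems with frictionless unilateral constraints. JBK adapt his argument, which obtains a limiting velocity from the sign of the reactions. We keep only its opening energy estimate. Halm and Posa (2021) combine compactness with dissipation to show that a frictional impact process at a fixed configuration terminates. We know of no other proof of JBK's theorems.

#### 1.2.3 Products of Projections

In finite dimensions, orthogonal projections onto finitely many fixed subspaces, applied in any order, produce a convergent sequence (Práger 1960; see also Amemiya and Ando 1965). We borrow from that subject the idea that the maps applied near a cluster point must fix it, and therefore trap the sequence (Elsner, Koltracht and Neumann 1992). Tolerating summable errors in such arguments is also standard (Combettes 2001).

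These results do not apply directly, because our subspaces move with the configuration. Freezing them at the limit introduces, at each impact, an error of the order of the remaining time, and those times need not be summable. We instead extend the cluster point to a vector field that the relevant projections fix exactly.

## 2 Modeling Assumptions

Assumptions 1–4 restate what we need from the twelve assumptions of JBK (Sec. 2). Our multipliers have the opposite sign to theirs.

### 2.1 Setup and Notation

A state is $x=(q,v)\in T\mathcal Q$. The finite set $\mathcal K$ of constraints is divided into *normal* and *tangential* ones. Each $k\in\mathcal K$ has a one-form $A_k$ and an associated normal constraint $\alpha(k)$. If $k$ is normal, then $\alpha(k)=k$ and $A_k=Da_k$ for a gap function $a_k:\mathcal Q\to\mathbb R$. The contact is *closed* when $a_k=0$.

A *mode* is a set $I\subseteq\mathcal K$ such that $\alpha(I)\subseteq I$ and the gaps of its normal constraints have a common zero. Write $A_I$ for the matrix with rows $A_k$, $k\in I$.

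**Assumption 1 (Simple Analytic Constraints).** *The connected manifold $\mathcal Q$ and all $a_k$ and $A_k$ are analytic. For every mode $I$, the rows of $A_I$ are everywhere independent.*

The *domain* of mode $I$ is the closed set

$$D_I=\{(q,v):\ a_k(q)\ge0\text{ for all normal }k,\text{ with equality if }k\in I;\ \ A_Iv=0\}.\tag{1}$$

Directly from these definitions we have:

> **(Union)** If a state lies in the domains of several modes, then their union is a mode whose domain contains that state.

### 2.2 Continuous and Impulsive Dynamics

The inertia tensor $M$ is analytic and positive semidefinite. We write $\langle\xi,\eta\rangle=\xi^TM\eta$ and $|\xi|^2=\langle\xi,\xi\rangle$.

**Assumption 2 (Massless Limbs).** *In mode $I$, massless limbs that are out of contact follow prescribed second order dynamics and are unaffected by impact. In the remaining coordinates, $M$ is positive definite on $\ker A_I$. Tangential constraints occur only on massless limbs.*

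In those remaining coordinates, the acceleration $\ddot q_I$, contact force $\lambda_I$, post-impact velocity $\Pi_Iv$ and contact impulse $P_I$ are the unique solutions of

$$M\ddot q_I+Cv=f_I+A_I^T\lambda_I,\qquad A_I\ddot q_I+\dot A_Iv=0,\tag{2}$$

$$M(\Pi_Iv-v)=A_I^TP_I,\qquad A_I\Pi_Iv=0.\tag{3}$$

Here $C$ is the Coriolis matrix of $M$, and $f_I$ is the sum of the applied and potential forces.

The *reset* $R_I(q,v)=(q,\Pi_Iv)$ fixes every point of $D_I$. When $M$ is nondegenerate, $\Pi_I(q)$ is the orthogonal projection onto $\ker A_I(q)$, and it depends smoothly on $q$.

**Assumption 3 (Lagrangian Dynamics).** *The forces $f_I$ and the resulting vector fields $F_I$ on $T\mathcal Q$ are analytic. The flow $\phi_I^t$ of $F_I$ exists for all $t\ge0$.*

By (2), this flow preserves the equalities in (1).

If $h$ is analytic, then $h(\phi_I^tx)$ has a constant sign on some interval $0<t<\varepsilon$. That sign is the *trend* of $h$ at $x$, written $h\succ_I0$, $h\equiv_I0$ or $h\prec_I0$. The symbols $\succeq_I$ and $\preceq_I$ include the zero case. The trend is the sign of the first nonzero Taylor coefficient, if there is one, so this agrees with JBK (Def. 1). From the definition:

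> **(Persistence)** For all small $t\ge0$, the trend of $h$ along $F_I$ is the same at $\phi_I^tx$ as at $x$.

### 2.3 Complementarity

Constraint $k$ can sustain a force or impulse $\lambda$ when $U_k(\lambda)\ge0$. For normal $k$, $U_k(\lambda)$ is the component $\lambda^k$. For tangential $k$, it describes the friction cone. As in JBK's use of trends, the functions $U_k(\lambda_I)$ are taken to be analytic.

The *scope* of a state is

$$S(x)=\{k\in\mathcal K:\ a_{\alpha(k)}(q)=0,\ A_{\alpha(k)}v\le0\}.$$

Call $x$ a *touchdown state* if $a_k(q)=0$ and $A_kv<0$ for some normal $k$.

If $x$ is not a touchdown state, the *force–acceleration problem* asks for $J\subseteq S(x)$ such that

$$k\in J\iff U_k(\lambda_{J\cup\{k\}})\succeq_J0\qquad\text{for all }k\in S(x).\tag{4}$$

At a touchdown state, the *impulse–velocity problem* uses the test $U_k(P_{J\cup\{k\}})\ge0$ instead. Its pseudo-impulse variant (JBK, Sec. 2.7) also retains constraints that pass a second test, which depends on a parameter $\delta_t$. From either version we need only that a solution satisfies

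$$J\subseteq S(x),\qquad U_k(P_{J\cup\{k\}})<0\quad\text{for all }k\in S(x)\setminus J.\tag{5}$$

**Assumption 4 (Complementarity).** *At every state $x$, the applicable problem has exactly one solution, and it is a mode. We denote it by $m(x)$.*

These tests are related to the motion of a released contact as follows.

**Lemma 1.** *Let $M$ be nondegenerate, and let $J$ and $K=J\cup\{k\}$ be modes, with $k\notin J$ normal. There is a positive function $c$ on $\mathcal Q$ such that*

$$A_k\Pi_Jv=-c\,P_K^k.$$

*If $f_J=f_K$, then also $\ddot a_k=-c\,\lambda_K^k$ along $F_J$.*

*Proof.* Let $n\in\ker A_J$ be the vector with $\langle n,\xi\rangle=A_k\xi$ for all $\xi\in\ker A_J$. It is nonzero by independence. Put $c=|n|^2=A_kn$. If $\xi\in\ker A_J$ and $M\xi=\beta A_k^T+A_J^T\mu$, then pairing with $n$ gives $A_k\xi=c\beta$.

By (3), this applies to $\xi=\Pi_Kv-\Pi_Jv$, with $\beta=P_K^k$ and $A_k\xi=-A_k\Pi_Jv$. By (2), when $f_J=f_K$ it applies to $\xi=\ddot q_K-\ddot q_J$, with $\beta=\lambda_K^k$ and $A_k\xi=-\dot A_kv-A_k\ddot q_J=-\ddot a_k$. ∎

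## 3 Hybrid Dynamics

### 3.1 The Self-Manipulation System

The system of JBK (Def. 5) has domains $D_I$, vector fields $F_I$ and *guards*

$$G_{I,J}=\{x\in D_I:m(x)=J\}\quad(J\ne I),\qquad G_I=\bigcup_{J\ne I}G_{I,J}.$$

The reset on $G_{I,J}$ is $R_J$. It takes values in $D_J$, by (3) and because $J\subseteq S(x)$.

**Definition 1.** An *execution* is a finite or infinite sequence of integral curves $\chi_i:T_i\to D_{J_i}$ of $F_{J_i}$, called *arcs*, on intervals $T_1=[0,t_1]$, $T_2=[t_1,t_2]$, and so on. An interval may be a single point, and a last interval may be unbounded. We require that:

1. the arc $\chi_i$ meets $G_{J_i}$ at most at its final time;
2. if a next arc exists, then $\chi_i(t_i)\in G_{J_i,J_{i+1}}$ and $\chi_{i+1}(t_i)=R_{J_{i+1}}\chi_i(t_i)$.

The system is *deterministic* if every initial condition $(I,x)$ with $x\in D_I$ has a unique maximal execution. It is *non-blocking* if every maximal execution has infinitely many arcs or an unbounded last arc.

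Condition 1 applies to the last arc too, as it does in JBK's proof of their Theorem 6.

JBK's definition also states the *outlet formula*

$$G_I=\{x\in D_I:\ a_k\preceq_I0\text{ for some normal }k\notin I,\ \text{ or }\ U_i(\lambda_I)\prec_I0\text{ for some }i\in I\},\tag{6}$$

on which their proof of non-blocking rests. We need only the following part of it.

**Assumption 5 (Outlet).** *If $x\in D_I\setminus G_I$, then $a_k\succ_I0$ at $x$ for every normal $k\notin I$.*

For free massless limbs this restricts the prescribed dynamics (Section 4.1). For ordinary mechanical systems it is automatic.

**Lemma 2.** *If $M$ is nondegenerate and $f_I$ does not depend on $I$, then Assumptions 1–4 imply Assumption 5.*

*Proof.* Let $x\in D_I$ with $m(x)=I$, and let $k\notin I$ be normal. If $k\notin S(x)$, then either $a_k>0$, or $a_k=0<\dot a_k$. In both cases $a_k\succ_I0$.

Suppose $k\in S(x)$. If $x$ were a touchdown state, (5) and Lemma 1 would give $A_kv=A_k\Pi_Iv>0$, contradicting $k\in S(x)$. Hence $a_k=\dot a_k=0$ and (4) applies. By (4) and Lemma 1, $\ddot a_k\succ_I0$, so $a_k\succ_I0$. ∎

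### 3.2 Consistency Properties

**Theorem 1.** *Under Assumptions 1–5, the self-manipulation system has disjoint guards and is deterministic and non-blocking. The maximal executions from a state $x$, started in different modes whose domains contain $x$, coincide after at most one initial transition each.*

*Proof.* The guards are disjoint because $m$ is a function.

We claim that a trajectory of $F_I$ starting at $x\in D_I\setminus G_I$ stays in that set for a positive time. By Assumption 5, $x$ is not a touchdown state, so $J=I$ satisfies (4) at $x$. By the same assumption, all gaps outside $I$ are positive at $y=\phi_I^tx$ for small $t>0$. Thus $y$ lies in $D_I$, is not a touchdown state, and has scope $S(y)=\alpha^{-1}(I)\subseteq S(x)$. By Persistence, $J=I$ still satisfies (4) at $y$. So $m(y)=I$, which proves the claim.

Now take any $x\in D_I$ and set

$$\tau=\inf\{t\ge0:\ \phi_I^tx\notin D_I\setminus G_I\}.$$

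If $\tau=\infty$, the trajectory is an unbounded arc with no transition. Otherwise $y=\phi_I^\tau x$ lies in the closed set $D_I$, and the claim forces $y\in G_I$. An execution can neither make a transition before $\tau$ nor flow past $\tau$. It has exactly one continuation, from $R_{m(y)}y$ in mode $m(y)$.

Repeating this step gives an execution with infinitely many arcs or an unbounded last arc. Every execution from $(I,x)$ is an initial part of this one. Hence the system is deterministic and non-blocking.

Finally, if $I\ne m(x)$, an immediate transition leads to the state $R_{m(x)}x$ in mode $m(x)$. If $I=m(x)$, the execution already starts there, since $R_Ix=x$. This state and mode do not depend on $I$. ∎

JBK leave the vector field in the trend test (4) implicit. We have used $F_J$, as their Theorem 1 suggests. If one takes all of (6) as given, as they do, the choice does not matter: the claim is then immediate from Persistence.

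**Theorem 2.** *Under Assumptions 1–4, suppose there are no massless limbs, so that $M$ is nondegenerate and all constraints are normal. Then an execution makes at most two transitions at any time $t>0$. The same holds at $t=0$ if no closed contact initially has $A_kv>0$.*

*Proof.* Let $x$ be the state just before the first transition at time $t$. Every closed contact belongs to $S(x)$. For $t=0$ this is the hypothesis. For $t>0$ it holds because $x$ ends an arc of positive duration on which all $a_k\ge0$.

If $x$ is a touchdown state, then (3), (5) and Lemma 1 give $A_k\Pi_{m(x)}v\ge0$ for every closed contact. So after at most one transition we are at a state $y$ that is not a touchdown state. Its velocity is annihilated by every $A_k$ with $k\in S(y)$, whence $R_{m(y)}y=y$. At most one more transition leads to $y$ in mode $m(y)$, which is in no guard. ∎

### 3.3 Zeno

An execution is *Zeno* if it has infinitely many arcs and $\bar t=\lim t_i$ is finite. Limits and cluster points of its states $\chi_i(t)$, $t\in T_i$, are taken as $i\to\infty$. *Late* means that $i$ is sufficiently large.

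**Theorem 3.** *Under Assumptions 1–4, suppose that $M$ is nondegenerate and that $\mathcal Q$ is complete in the induced distance $d$. Suppose also that for some $\kappa\ge0$ and $q_0\in\mathcal Q$, every mode $I$ satisfies*

$$|f_I(q,v)|_{M^{-1}}\le\kappa\,\bigl(1+|v|+d(q_0,q)\bigr).\tag{7}$$

*Then the state of every Zeno execution converges in $T\mathcal Q$.*

*Proof.* **Step 1: the late states lie in a compact set.** Put

$$\ell(t)=d(q_0,q(0))+\int_0^t|v|\,ds,\qquad E=1+\ell^2+|v|^2,$$

so that $d(q_0,q)\le\ell$. Contact forces do no work, so $\frac{d}{dt}|v|^2=2f_I\cdot v$ along an arc in mode $I$. With (7), this gives $\dot E\le(1+4\kappa)E$. Transitions do not increase $E$. Therefore $E\le E(0)e^{(1+4\kappa)\bar t}$ throughout.

The speed is thus bounded, and by completeness $q$ converges to some $\bar q$. All late states lie in a compact subset of $T\mathcal Q$ over one coordinate chart at $\bar q$.

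**Step 2: a slowest cluster point is fixed by the resets applied near it.** The cluster points form a nonempty compact set. Choose one, $\bar x=(\bar q,w)$, with $|w|$ least. Call a mode $J$ *nearby* if $\bar x$ is a cluster point of the states from which a transition into $J$ is made.

If $J$ is nearby, then by continuity $R_J\bar x$ is also a cluster point of the execution, and it lies in the closed set $D_J$. Minimality gives $|\Pi_Jw|\ge|w|$. Since $\Pi_J$ is an orthogonal projection, $\Pi_Jw=w$, and so $\bar x\in D_J$.

By Union, the union $B$ of the nearby modes is a mode, possibly the empty one. Regard $w$ as a constant vector in the chart, and define

$$W(q)=\Pi_B(q)\,w,\qquad h(q,v)=|v-W(q)|^2.$$

Both are smooth, and $W(\bar q)=w$. Since $q\to\bar q$, a sequence of ever later states tends to $\bar x$ exactly when $h\to0$ along it.

For nearby $J$ we have $W(q)\in\ker A_B(q)\subseteq\ker A_J(q)$, and hence

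$$\Pi_Jv-W=\Pi_J(v-W).$$

So a transition into a nearby mode does not increase $h$.

**Step 3: the execution is trapped.** There is $\rho>0$ such that every late transition from a state with $h<\rho$ enters a nearby mode. Otherwise there would be ever later transitions into modes that are not nearby, made from states tending to $\bar x$. One of these finitely many modes would occur infinitely often, and so would be nearby after all.

It follows that $g=\min(h,\rho)$ does not increase at any late transition. Along late arcs, $|\dot h|\le L$ for some constant $L$, by compactness and because there are finitely many $F_I$. Thus, for every late state $\chi_i(s)$,

$$\limsup g\ \le\ g(\chi_i(s))+L(\bar t-s).$$

Let $\chi_i(s)$ run through a sequence tending to $\bar x$ with $i\to\infty$. The right side tends to zero. Hence $g\to0$, so $h\to0$, and the state converges to $\bar x$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 3, the union $\bar Z$ of the modes visited infinitely often is a mode, and the limit lies in $D_{\bar Z}$.*

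*Proof.* The domain of each such mode is closed, so it contains the limit. Apply Union. ∎

## 4 Discussion

### 4.1 Massless Limbs

Assumption 5 cannot be removed from Theorem 1. Consider a body at height $z$ with a massless leg of length $r$. Take

$$M=\operatorname{diag}(1,0),\qquad a=z-r,\qquad f=(-1,-1),$$

and let the free leg obey $\ddot r=0$. In the contact mode, the second rows of (2) and (3) give $\lambda=-1$ and $P=0$. So $m$ selects contact at touchdown states and flight at all others, and Assumptions 1–4 hold.

Start in flight, at rest, with $z=r$. This state is in no guard, yet the flow gives $a=-t^2/2$ and leaves the domain at once. The execution is blocked. With free massless limbs, formula (6) is therefore a hypothesis of JBK's theorem, and does not follow from the complementarity tests.

### 4.2 Transitions at the Initial Time

The condition at $t=0$ in Theorem 2 is also needed. Take a unit mass in the plane, with no pseudo-impulse and with

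$$a_1=q_2,\qquad a_2=q_1-q_2,\qquad f=(2,1).$$

By Lemma 1, both selection problems are linear complementarity problems with positive definite matrices, so Assumption 4 holds. Start at the origin in mode $\varnothing$, with $v=(-1,-2)$. Three transitions occur at time zero:

1. Contact 2 is separating, so the scope is $\{1\}$. The system enters mode $\{1\}$ with velocity $(-1,0)$.
2. Contact 2 now touches down. The system enters mode $\{1,2\}$ with impulses $(1,1)$ and comes to rest.
3. Since $A_1f=A_2f=1>0$, both contacts lift off.

### 4.3 Pseudo-Impulse

The proof of Theorem 3 never refers to the guards. It uses only that the arcs obey (2) within their domains and that the resets obey (3). It therefore holds for every value of $\delta_t$, and for any other rule that chooses when and how to change mode.

## 5 Conclusion

Under the assumptions of JBK, including their outlet formula, consistency follows because the selected mode is a function of the state and analytic signs persist for a short time. For a nondegenerate, complete metric and linearly bounded forces, a Zeno execution converges because the projections trap it near a slowest cluster point. Like the original, the limit theorem does not cover massless limbs, whose velocities are not controlled by the kinetic energy.
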